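# HOMOGENIZATION OF METHOD OF REGULARIZATION ESTIMATORS WITH DERIVATIVE DATA

Claude

*Autonomous unpublished manuscript*

A periodic function of $d$ variables is estimated by Tikhonov regularization of order $m$. The data are values of the function and of a homogeneous constant coefficient differential operator of order $p<m-d/2$, taken at uniformly distributed random sites. Provided the function values are not nearly interpolated, the mean resolvent of this discrete problem is asymptotic, at frequencies below the sampling scale, to that of a continuous problem in which the derivative data carry an *effective* weight. The weight is given by a variational problem for the Poisson process, and it is finite even when the derivative data are fitted exactly. Two exact risk formulas follow. For elliptic operators and Sobolev losses of order between $-d/2$ and $p-d/2$, we find the risk of the undersmoothed estimator and the threshold at which the $n^{-1}$ rate is lost. For Gaussian noise on the values and exact derivative data, we find the minimax risk over a Sobolev ball, with its constant, under growth conditions on the sample sizes and the spectrum.

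*Key words and phrases.* Method of regularization, derivative data, collocation, stochastic homogenization, Pinsker's constant.

## 0. Introduction.

Let $\xi$ be an unknown function on $\mathbb T=\mathbb R^d/\mathbb Z^d$, observed through

$$Y_i=\xi(t_i)+\varepsilon_i,\quad i\le n,\qquad Y_j'=A\xi(s_j)+\varepsilon_j',\quad j\le N,\tag{0.1}$$

where $A$ is a differential operator. The method of regularization (MOR) estimator $\xi_{n\lambda}$ minimizes

$$\lambda\|D^mu\|^2+n^{-1}\sum_i|Y_i-u(t_i)|^2+bN^{-1}\sum_j|Y_j'-Au(s_j)|^2\tag{0.2}$$

over the Sobolev space $H^m(\mathbb T)$. Here $\|\cdot\|$ is the $L_2$ norm, $D^mu$ is the full array of $m$th derivatives, $\lambda>0$ and $b\in[0,\infty]$. We put $\infty\cdot0=0$, so that $b=\infty$ imposes the derivative data as constraints. Write $e_k(x)=e^{ik\cdot x}$. The following is in force throughout.

**ASSUMPTION 0.1.** (a) $A\neq0$ is a vector of homogeneous differential operators of order $p\ge1$ with real constant coefficients. Thus $Ae_k=i^pA(k)e_k$ for a real vector $A(k)$. Also, $r=m-p$ is an integer greater than $d/2$.

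(b) The $t_i$ are i.i.d. uniform on $\mathbb T$, and so are the $s_j$. The two samples are either independent or identical.

**EXAMPLE 0.2 (Splines with derivative data).** With $d=1$, $A=D^p$ and $s_i=t_i$, this is the periodic form of the main example of Cox [5]. He approximated the discrete problem by a continuous one, with integrals in place of the sums, for $\lambda$ not too small. He deduced that the mean squared error can be $O(n^{-1})$ in weak enough norms. His paper ends on a discrepancy: the continuous estimator keeps this rate at $\lambda=0$, whereas the discrete one is then inconsistent. This leaves open where the two problems separate and what describes the estimator afterwards.

**EXAMPLE 0.3 (Collocation).** Suppose $\xi$ solves a known equation $A\xi=f$, which is enforced at $N$ random points. Then $\varepsilon'_j=0$ and it is natural to take $b=\infty$. This is physics-informed regression. The operator may be the Laplacian, a transport or wave operator, or the gradient. Replacing the sum by an integral would impose the equation everywhere and so erase the role of $N$.

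The same mechanism is at work in both examples. Take $d=p=1$ and $m=2$. A function can climb with average slope $a$ and still have slope zero at every site. Rising by $\Delta$ across a gap of length $\ell$ costs $12\Delta^2/\ell^3$ in $\int|u''|^2$. For a random design the cheapest such staircase costs about $2\lambda N^2a^2$ per unit length (Example 1.3). So however large $b$ may be, the derivative data should act on slowly varying functions with weight at most about $2\lambda N^2$.

Our main result, Theorem 3.1, makes this precise in general. It shows that the term $b\int|Au|^2$ of the usual continuous problem has to be replaced by

$$\lambda N^{2r/d}\int\alpha_\tau(Au),\qquad \tau=\frac{b}{\lambda N^{2r/d}},\tag{0.3}$$

where $\alpha_\tau$ is a quadratic form defined in Section 1. The theorem concerns the mean resolvent at frequencies $o(N^{1/d})$. It requires only $n,N\to\infty$ and $\lambda n^{2m/d}\to\infty$. It is uniform in $b\in[0,\infty]$, and $A$ need not be elliptic. The usual continuous problem is the limit $\tau\to0$.

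Section 2 contains the two estimates behind this theorem, which is proved in Section 3. Section 4 treats Example 0.2 in $d$ dimensions, for elliptic $A$, $\lambda=o(n^{-1})$ and $H^q$ loss with $-d/2<q<p-d/2$. There the discrete and continuous risks agree if and only if $\lambda n^{2r/d}\to\infty$. For $n^{-2m/d}\ll\lambda\ll n^{-2r/d}$ the estimator has the variance of a smoothing spline of order $p$, whatever $m$ and $b$ are. Section 5 treats Example 0.3 and shows that (0.3) belongs to the experiment and not only to one estimator. For Gaussian errors and under the growth conditions (5.2), $\alpha_\infty$ determines the exact constant in the minimax risk given the collocation points.

Rates of estimation with derivative data are studied in [12] and [6], and with an equation imposed through an integral penalty in [8] and [7]. The closest work we know is that of Brogat-Motte, Bona-Pellissier, Meanti and Rosasco [2]. They give upper bounds for (0.2) with general kernels and designs when $\lambda/b\gtrsim(\log N)/N$. That condition, like those of [5], forces $\tau\to0$. Upper bounds for interpolation of a single stream of indirect data are in [17]. Exact asymptotics with renormalized parameters are known from random matrix and replica calculations, for kernel regression in [3] and for gradient data in high dimensions in [10]. Here the dimension is fixed, and the renormalization depends on the local geometry of the design.

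The definition of $\alpha_\tau$ and the two-sided scheme of proof follow the pattern of stochastic homogenization [14]. That many small constraints can become a finite bulk term is the theme of [4]. The symbol of a mean resolvent is studied, for a different equation, in [1]. The particular difficulties here are that the constraints may be exact, that $A$ gives no coercivity, and that a random design has both clusters and holes.

## 1. The effective continuous problem.

Put $Q_\ell=(-\ell/2,\ell/2)^d$, and allow functions to be complex. Let $V$ be the complex span of the vectors $A(k)$. Since $A((k\cdot x)^p/p!)=A(k)$, there are homogeneous polynomials $P_a$ of degree $p$, linear in $a\in V$, with $AP_a=a$.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. A field $f(\Pi,x)$ is *stationary* if $f(\Pi+y,\cdot+y)=f(\Pi,\cdot)$ a.s. for each $y$. For such fields write

$$E|f|^2=E\int_{Q_1}|f|^2,\qquad [f]^2=E\sum_{s\in\Pi\cap Q_1}|f(s)|^2,$$

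the latter when $f$ is continuous. A *corrector* is a field $\chi(\Pi,\cdot)\in H^m_{\rm loc}$ such that $D^m\chi$ and $A\chi$ are stationary, square integrable and of mean zero. For $a\in V$ and $\tau\in[0,\infty]$ define

$$\alpha_\tau(a)=\inf\big\{E|D^m\chi|^2+\tau[a+A\chi]^2:\ \chi\text{ a corrector}\big\}.\tag{1.1}$$

We need to cut functions off without disturbing the values of $Au$ at the sites. For a locally finite $S\subset\mathbb R^d$ put $K(x)=1+\#(S\cap B(x,4))$.

**LEMMA 1.1.** *There are smooth functions $\phi_y\ge0$, $y\in\mathbb R^d$, supported in $B(y,2)$, with $\int\phi_y\,dy=1$ and $|D^j\phi_y|\le CK^m$ for $j\le m$. All their derivatives vanish on $S$. The construction commutes with translations, and $\phi_y(x)$ depends only on $S\cap B(x,4)$.*

PROOF. If $B(y,2)$ contains $i$ points of $S$, divide $\{1<|x-y|<2\}$ into $i+1$ open shells of equal width and take the first empty one. Let $c_y$ be a radial function, with a fixed smooth profile, that falls from 1 to 0 in the middle third of this shell. Then $|D^jc_y(x)|\le CK(x)^j$, and $\int c_y(x)\,dy$ is at least the volume of the unit ball. Put $\phi_y=c_y/\int c_{y'}\,dy'$. □

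Let $\mathcal P$ be the space of polynomials of degree less than $m$ annihilated by $A$, and let $\pi_y$ be the $L_2(B(y,2))$ projection onto $\mathcal P$. On polynomials of degree less than $m$ taken modulo $\mathcal P$, the operator $A$ is injective. Taylor's theorem therefore bounds the $C^m(B(y,2))$ norm of $f-\pi_yf$ by $C\sup_{B(y,2)}(|D^mf|+|Af|)$. In the same way, Poincaré's inequality gives, for balls $B\supset B(0,2)$,

$$\|f-\pi_0f\|_{H^m(B)}\le C_B\big(\|D^mf\|_{L_2(B)}+\|Af\|_{L_2(B)}\big).\tag{1.2}$$

For smooth $f$ put $\mathcal Kf=\int\phi_y\,(f-\pi_yf)\,dy$. Leibniz's rule shows that

$$A\mathcal Kf=Af\ \text{ on }S,\qquad \sum_{j\le m}|D^j\mathcal Kf(x)|\le CK(x)^m\sup_{B(x,4)}(|D^mf|+|Af|).\tag{1.3}$$

In particular, consider

$$\chi^0(x)=-\mathcal KP_a(x)=-\int\phi_y(x)\,(P_a-\pi_0P_a)(x-y)\,dy .$$

It satisfies $A\chi^0=-a$ on $S$, and its derivatives of order at most $m$ are bounded by $C|a|K^m$. When $S=\Pi$ it is stationary. Its derivatives then have mean zero, so it is a corrector.

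**PROPOSITION 1.2.** (a) *$\alpha_\tau$ is a Hermitian form on $V$, nondecreasing and concave in $\tau$, and $\alpha_\tau(a)\le(\tau\wedge C)|a|^2$.*

(b) *For $0<\tau<\infty$ the derivative $\alpha_\tau'$ with respect to $\tau$ exists. For $a\ne0$,*

$$(\alpha_\tau(a)/\tau)^2\le|a|^2\alpha_\tau'(a),\qquad \alpha_\tau'(a)\le\alpha_\tau(a)/\tau<|a|^2 .$$

PROOF. (a) An infimum of a quadratic form over some of its variables is a quadratic form, and an infimum of increasing affine functions is nondecreasing and concave. For the bound, try $\chi=0$ and $\chi=\chi^0$.

(b) The pairs $(D^m\chi,A\chi|_\Pi)$ of finite norm form a subspace of a Hilbert space with squared norm $E|\cdot|^2+\tau[\,\cdot\,]^2$. The number $\alpha_\tau(a)$ is the squared distance from $(0,-a)$ to its closure. The nearest point $(M_\tau,g_\tau)$ solves normal equations whose operator is invertible and affine in $\tau$, so it is smooth in $\tau$. These equations give

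$$\alpha'_\tau(a)=[a+g_\tau]^2,\qquad \alpha_\tau(a)=\tau[a,a+g_\tau],$$

where $[\cdot,\cdot]$ is the inner product belonging to $[\,\cdot\,]$. The first inequality is now Cauchy–Schwarz, and the second is concavity. If $\alpha_\tau(a)=\tau|a|^2$, the nearest point is 0. Then $[a,A\chi^0]=0$, which is false. □

**EXAMPLE 1.3.** Let $d=1$, $A=D^p$ and $m=p+1$. Then $\alpha_\infty(1)$ is the least value of $E|f'|^2$ over stationary $f=1+A\chi$ that have mean 1 and vanish on $\Pi$. On a gap of length $\ell$ we have $|\int f|^2\le(\ell^3/12)\int|f'|^2$, and the gap lengths have third moment 6. Cauchy–Schwarz gives $E|f'|^2\ge2$. Equality holds if $f=x(\ell-x)$ on each gap, with $x$ measured from its left end. Hence $\alpha_\infty(a)=2|a|^2$.

We next show that (1.1) can be nearly attained by a construction that sees only a bounded part of $\Pi$. For $\psi\in H_0^m(Q_\ell)$ put

$$\mathcal F_\ell(\psi)=\int_{Q_\ell}|D^m(\chi^0+\psi)|^2+\tau\sum_{s\in\Pi\cap Q_\ell}|A\psi(s)|^2 .$$

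**LEMMA 1.4.** *For $0<\tau\le\infty$, $\ \inf_\ell\ \ell^{-d}E\min\mathcal F_\ell\le\alpha_\tau(a)$.*

PROOF. Fix a corrector $\chi$ for which the expression in (1.1) is finite. Choose $h\in C_c^\infty(B(0,1))$ with integral 1 and vanishing moments of orders $1,\dots,m-1$. Let $R\to\infty$, and put

$$\ell=R^{5m},\qquad h_R=R^{-d}h(\cdot/R),\qquad\bar\chi=h_R*\chi,\qquad Z(x)=\sup_{B(x,2R)}(|D^m\bar\chi|+|A\bar\chi|).$$

By Sobolev's inequality at scale $R$, $Z(x)^2$ is bounded by a constant times a finite sum of averages over $B(x,2R)$ of $|(\partial^\gamma h)_R*f|^2$, with $f=D^m\chi$ or $A\chi$. These two fields have mean zero, so the mean ergodic theorem gives $EZ^2\to0$.

The field $\chi-\bar\chi$ does not change when a polynomial of degree less than $m$ is added to $\chi$. It is therefore stationary, and Poincaré's inequality gives $E|D^j(\chi-\bar\chi)|^2\le CR^{2m}$ for $j\le m$.

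Let $\Omega_R$ be the event that $K\le R$ on $Q_\ell$ and that the average of $K^{2m}$ over $B(z,R)$ is at most $C_0$ for all $z\in Q_{\ell+2R}$. The field $K$ has finite range of dependence and all moments. By Rosenthal's inequality, the integral of $K^{2m}$ over a cube of side $R$ exceeds twice its mean with probability $O(R^{-j})$ for every $j$. A union bound and the Poisson tail give $P(\Omega_R)\to1$ for a suitable $C_0$.

Off $\Omega_R$ take $\psi=0$. By Cauchy–Schwarz the expected cost is at most $C\ell^dP(\Omega_R^c)^{1/2}=o(\ell^d)$. On $\Omega_R$ take

$$\tilde\chi=\chi-\bar\chi+\mathcal K\bar\chi,\qquad\Phi=\int_{Q_{\ell-6}}\phi_y\,dy,\qquad\psi=\Phi\,(\tilde\chi-\chi^0).$$

Then $\psi\in H^m_0(Q_\ell)$. By (1.3), $A\psi=\Phi\,(a+A\chi)$ on $\Pi$, and $0\le\Phi\le1$. So the second term of $\mathcal F_\ell$ contributes at most $\ell^d\tau[a+A\chi]^2$ in expectation.

On $Q_{\ell-10}$ we have $\chi^0+\psi=\tilde\chi$. For $f=\bar\chi$ the supremum in (1.3) is at most $Z(z)$ for every $z\in B(x,R)$. Averaging over $z$ and changing the order of integration gives, on $\Omega_R$,

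$$\int_{Q_\ell}|D^m\mathcal K\bar\chi|^2\le CC_0\int_{Q_{\ell+2R}}Z^2 .$$

Hence the integral over $Q_{\ell-10}$ contributes at most $\ell^d(E|D^m\chi|^2+o(1))$.

On the remaining layer, $\chi^0+\psi=\Phi\tilde\chi+(1-\Phi)\chi^0$. On $\Omega_R$ the derivatives of $\Phi$ are $O(R^m)$, and those of $\tilde\chi$ and $\chi^0$ are $O(R^m)$ in mean square. The layer thus contributes $O(\ell^{d-1}R^{4m})=o(\ell^d)$. □

## 2. Plane waves in a random design.

Magnify the torus by $L=N^{1/d}$, so that the design $S$ consists of $N$ independent uniform points of $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$. Sets and functions on $\mathbb T_L$ are extended periodically.

For $\kappa\in(2\pi/L)\mathbb Z^d$, call $w(S,\cdot)$ *covariant* if $w(S+y,\cdot+y)=e_\kappa(y)w(S,\cdot)$. Let $\mathcal W$ be the set of covariant $w$ with $E\|w\|^2_{H^m}<\infty$ and $Ew=0$. We consider sequences along which

$$N\to\infty,\qquad\kappa\to0,\qquad a_N=i^pA(\kappa)/|A(\kappa)|\to a,\qquad\tau_N\to\tau\in[0,\infty],$$

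where $A(\kappa)\ne0$ and $0<\tau_N\le\infty$. The object of study is

$$\Sigma_N(w)=N^{-1}E\Big\{\int_{\mathbb T_L}|D^mw|^2+\tau_N\sum_{s\in S}|a_Ne_\kappa(s)+Aw(s)|^2\Big\},$$

the sum being over one period.

We use a standard sampling inequality. Fix a large integer $n_0$. Given a point set, let $\rho(x)$ be the least positive integer $\rho$ such that each of the $n_0^d$ congruent subcubes of $x+Q_\rho$ contains a point. Then, with $\rho=\rho(x)$,

$$|f(x)|^2\le C\rho^{2r}\Big\{\int_{x+Q_\rho}|D^rf|^2+\sum_{s\in x+Q_\rho}|f(s)|^2\Big\}.\tag{2.1}$$

Indeed, since $r>d/2$, the function $f$ is within $C\rho^{r-d/2}\|D^rf\|_{L_2(x+Q_\rho)}$ of a polynomial of degree less than $r$, uniformly on the cube. For large $n_0$, Markov's inequality shows that such a polynomial is bounded on the cube by twice its maximum over the points. If the set consists of at least $cN$ independent uniform points of $\mathbb T_L$, then $P(\rho(x)>j)\le Ce^{-c'j^d}$ for all $j$.

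**PROPOSITION 2.1.** *Let $w=w_N\in\mathcal W$. If $\tau>0$, then $\liminf\Sigma_N(w)\ge\alpha_\tau(a)$. If $\tau=0$, then $\liminf\Sigma_N(w)/\tau_N\ge1$. The second assertion also holds when $A$ is the identity, with $p=0$ and $r=m$.*

PROOF. Put $f=a_Ne_\kappa+Aw$, and write $\Sigma_N(w)=\mu_N+\tau_N\nu_N$ according to its two terms. Pass to a subsequence along which the lower limit is attained. We may suppose that $\Sigma_N(w)\le C(\tau_N\wedge1)$, so that $\mu_N$ and $\nu_N$ are bounded.

*Step 1: a bound between the sites.* Because of holes in the design, (2.1) does not directly bound $E|f(x)|^2$. We set aside some of the points, as in the sprinkling arguments of percolation theory. Fix $\theta\in(0,1)$. Let $S'$ consist of the first $\lfloor\theta N\rfloor$ points, and define $\rho(x)$ from the others. Put $w'=E[w\mid S']$ and $f'=E[f\mid S']$.

Let $X_j$ be the quantity in braces in (2.1) with $\rho=j$. Covariance gives $EX_j\le Cj^d$. As $\rho(x)$ is independent of $S'$, the conditional Cauchy–Schwarz inequality yields

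$$|f'(x)|\le C\sum_j j^r\,P(\rho(x)=j)^{1/2}\,E[X_j\mid S']^{1/2}.$$

Hence $E|f'(x)|^2\le C_\theta$ for all $x$. By (1.2), $w'-\pi_0w'$ is bounded in $L_2(P;H^m(B))$ for each ball $B$.

*Step 2: passage to the limit.* Let $\Pi_\theta$ be a Poisson process of intensity $\theta$. Realize each $S'$ by adding or deleting $O_P(N^{1/2})$ uniformly chosen points in $\Pi_\theta\cap Q_L$. On any bounded set, $S'=\Pi_\theta$ with probability tending to 1. Along a further subsequence, $w'-\pi_0w'$ converges weakly in all the spaces $L_2(P;H^m(B))$. Let $\chi$ be the conditional expectation of the limit given $\Pi_\theta$. Then $D^m\chi$ and $A\chi$ have mean zero and are locally square integrable.

They are also stationary. Let $\Psi$ be a bounded function of the configuration in a bounded set, and let $\varphi$ be a test function. Since $w'$ is covariant,

$$E\Big[\Psi(S'-y)\int\varphi(x)D^mw'(x+y)\,dx\Big]=e_\kappa(y)\,E\Big[\Psi(S')\int\varphi\,D^mw'\Big].$$

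In the limit this holds for $\Pi_\theta$ and $\chi$, without the factor $e_\kappa(y)$. As $\Pi_\theta-y$ has the law of $\Pi_\theta$, it follows that $D^m\chi(\Pi_\theta,\cdot+y)=D^m\chi(\Pi_\theta-y,\cdot)$ a.s. The same argument applies to $A\chi$. Thus $\chi$ is a corrector for $\Pi_\theta$.

We claim that, with $[\,\cdot\,]$ computed from $\Pi_\theta$,

$$E|D^m\chi|^2\le\liminf\mu_N,\qquad[a+A\chi]^2\le\liminf\nu_N.\tag{2.2}$$

The first follows from weak lower semicontinuity and Jensen's inequality. For the second, restrict to the event that $\Pi_\theta$ has at most $j$ points in $Q_1$. Evaluation of $Au$ at these points is then a bounded linear map on $L_2(P;H^m(B))$ for $B\supset Q_1$. Multiplication by the indicator of $\{S'=\Pi_\theta\text{ on }Q_1\}$ does not alter weak limits, and $a_Ne_\kappa\to a$ uniformly on $Q_1$. Apply lower semicontinuity and Jensen's inequality again, and let $j\to\infty$.

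*Step 3: conclusion.* Suppose $\tau>0$, and put $c=\theta^{-1/d}$. The field $c^{-p}\chi(c\,\cdot)$ is a corrector for the unit intensity process $\Pi_\theta/c$. This dilation multiplies the left sides of (2.2) by $c^{2r}$ and $c^d\le c^{2r}$, respectively. So $\liminf\Sigma_N(w)\ge\theta^{2r/d}\alpha_\tau(a)$. This covers $\tau=\infty$, where $\nu_N\to0$.

If $\tau=0$, then $\mu_N\to0$ and $D^m\chi=0$. Now $A\chi$ is a stationary polynomial, hence constant in $x$. By ergodicity it equals its mean, which is 0. So $\liminf\nu_N\ge[a]^2=\theta$. This case has not used $p\ge1$. Finally let $\theta\uparrow1$. □

For the matching upper bound we need a theorem of Ehrenpreis and Malgrange ([9]; [13], Section 7.6). It says that a smooth $g$ on $\mathbb R^d$ has the form $Af$ with $f$ smooth if and only if $Bg=0$ for every constant coefficient operator $B$ with $BA=0$. In particular, $A$ has closed range on $C^\infty(\mathbb R^d)$.

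**PROPOSITION 2.2.** *Let $\tau>0$ and $\epsilon>0$. There are $w=w_N\in\mathcal W$ with $\limsup\Sigma_N(w)\le\alpha_\tau(a)+\epsilon$ and*

$$N^{-1}E\Big\{\int_{\mathbb T_L}|w|^2+\sum_{s\in S}|w(s)|^2\Big\}=O(1).\tag{2.3}$$

PROOF. The functions $a_Ne_\kappa-a$ lie in the range of $A$ and tend to 0 in $C^\infty(\mathbb R^d)$. By the open mapping theorem there are $F_N\to P_a$ in $C^\infty(\mathbb R^d)$ with $AF_N=a_Ne_\kappa$. Put

$$w^0(x)=-\int\phi_y(x)\,e_\kappa(y)\,(F_N-\pi_0F_N)(x-y)\,dy .$$

This function is $L$-periodic, and $a_Ne_\kappa+Aw^0=0$ on $S$. For fixed $\ell$, uniformly in $z$ and $x\in z+Q_\ell$,

$$\sum_{j\le m}|D^j(w^0-e_\kappa(z)\chi^0)(x)|\le o(1)K(x)^m.\tag{2.4}$$

By Lemma 1.4, choose $\ell$ with $\ell^{-d}E\min\mathcal F_\ell\le\alpha_\tau(a)+\epsilon$. Let $\psi(S,\cdot)$ be the minimizer of $\mathcal F_\ell$ for the configuration $S$, extended by zero. It depends only on $S\cap Q_{\ell+8}$. Since $\mathcal F_\ell(\psi)\le\mathcal F_\ell(0)$, its $H^m$ norm is at most $C_\ell\sup_{Q_\ell}K^m$. Place $\lfloor L/\ell\rfloor^d$ disjoint cubes $z+Q_\ell$ in $\mathbb T_L$, and set

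$$w^1=w^0+\sum_ze_\kappa(z)\,\psi(S-z,\cdot-z).$$

At a site in $z+Q_\ell$, the residual $a_Ne_\kappa+Aw^1$ equals $e_\kappa(z)A\psi(S-z,\cdot-z)$. At all other sites it vanishes. If $\tau=\infty$, it vanishes at every site.

The law of $S$ on a fixed cube has a density with respect to the Poisson law that is bounded and tends to 1. By (2.4) and dominated convergence, the expected energy of each cube tends to $E\min\mathcal F_\ell$. The uncovered region has volume $o(N)$ and bounded expected energy density. So $w^1$ obeys the asserted bound on $\Sigma_N$. It obeys (2.3) because all moments of the local counts are bounded.

It remains to pass to $\mathcal W$. Average $\overline{e_\kappa(y)}\,w^1(S+y,\cdot+y)$ over $y\in\mathbb T_L$. The result $w^2$ is covariant and, by convexity, obeys the same bounds. We have $Ew^2=ce_\kappa$ with $c=O(1)$. Put

$$w=(w^2-ce_\kappa)/(1+c|A(\kappa)|).$$

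Then $w\in\mathcal W$, and its residual is that of $w^2$ divided by $1+c|A(\kappa)|$, which tends to 1. Subtracting the mean does not increase $E\int|D^mw^2|^2$. □

**COROLLARY 2.3.** *Let $\Gamma$ be the closure of the set of unit vectors $A(k)/|A(k)|$. Uniformly on $\Gamma$, we have $\alpha_\tau/\tau\to1$ as $\tau\to0$ and $\alpha_\tau\to\alpha_\infty$ as $\tau\to\infty$. Consequently,*

$$\alpha_\tau(A(k))\asymp(\tau\wedge1)|A(k)|^2 .$$

PROOF. Fix $a\in\Gamma$. Rational directions are dense and $A$ is homogeneous, so there are admissible frequencies $\kappa=\kappa_N\to0$ with $a_N\to i^pa$. Let $\tau_j\in(0,\infty)$ tend to $0$ or $\infty$. Proposition 2.2 supplies $N_j\to\infty$ and $w_j\in\mathcal W$ whose energy at the parameter $\tau_j$ is at most $\alpha_{\tau_j}(a)+(\tau_j\wedge1)/j$.

Proposition 2.1, applied to this sequence, gives $\liminf\alpha_{\tau_j}(a)/\tau_j\ge1$ or $\liminf\alpha_{\tau_j}(a)\ge\alpha_\infty(a)$, respectively. The reverse inequalities are in Proposition 1.2. Both limits are monotone, so Dini's theorem makes them uniform. □

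## 3. Homogenization of the discrete problem.

We return to $\mathbb T$. The quadratic part of (0.2) is

$$J(u)=\lambda\|D^mu\|^2+U(u),\qquad U(u)=n^{-1}\sum_i|u(t_i)|^2+bN^{-1}\sum_j|Au(s_j)|^2 .$$

We allow $n=\infty$, meaning that the first term of $U$ is replaced by $\|u\|^2$. The form $J$ dominates a nonrandom positive multiple of $\|u\|_{H^m}^2$.

Its resolvent $G$ is defined by $J(Gf,u)=\langle f,u\rangle$ for all $u$ with $J(u)<\infty$. In the Bayesian reading of (0.2), $G$ is proportional to the posterior covariance. By translation invariance, $EG$ is a Fourier multiplier, with symbol $\hat G(k)=E\langle Ge_k,e_k\rangle$ for $k\in2\pi\mathbb Z^d$. With $\tau$ as in (0.3), the symbol of the effective continuous problem is

$$\bar J(k)=1+\lambda|k|^{2m}+\lambda N^{2r/d}\alpha_\tau(A(k)).$$

**THEOREM 3.1.** *Let Assumption 0.1 hold. For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon,d,m$ and $A$, such that*

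$$|\hat G(k)\bar J(k)-1|\le\epsilon$$

*whenever $\min(n,N,\lambda n^{2m/d})\ge1/\delta$, $\ |k|\le\delta N^{1/d}$ and $0\le b\le\infty$. There is also a constant $C$ such that $\hat G(k)\le C/\bar J(k)$ for all $k$ and $b$ once $\min(n,N,\lambda n^{2m/d})\ge C$.*

PROOF. For any random $u$, Cauchy–Schwarz gives $|E\langle u,e_k\rangle|^2=|EJ(u,Ge_k)|^2\le\hat G(k)\,EJ(u)$. Hence

$$1/\hat G(k)=\min\{EJ(u):\ E\langle u,e_k\rangle=1\},\tag{3.1}$$

and the minimizer is $Ge_k/\hat G(k)$.

It suffices to consider sequences with $\min(n,N,\lambda n^{2m/d})\to\infty$ and $\kappa=k/L\to0$. Passing to subsequences, we may assume that $\tau_N=b/(\lambda N^{2r/d})$ converges in $[0,\infty]$, and that $a_N$ converges when it is defined. If $u=e_k+v$ with $v(x)=|A(\kappa)|\,w(Lx)$, a change of scale shows that

$$\lambda E\|D^mv\|^2+bN^{-1}E\sum_j|Au(s_j)|^2=\lambda N^{2r/d}|A(k)|^2\,\Sigma_N(w).\tag{3.2}$$

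*Upper bound for (3.1).* If $A(k)=0$ or $\tau_N\to0$, take $u=e_k$. Then $J(u)=1+\lambda|k|^{2m}+b|A(k)|^2$, which is $(1+o(1))\bar J(k)$ by Corollary 2.3.

Otherwise take $w$ from Proposition 2.2. As $Ev=0$, we have $E\|D^mu\|^2=|k|^{2m}+E\|D^mv\|^2$. By (2.3), under either form of Assumption 0.1(b), the first term of $U(u)$ has expectation $1+O(|A(\kappa)|)$. Since $\epsilon$ in Proposition 2.2 is arbitrary, (3.2) and Corollary 2.3 give $1/\hat G(k)\le(1+o(1))\bar J(k)$.

*Lower bound for (3.1).* The minimizer is covariant under joint shifts of the two samples. It therefore has the form $u=e_k+v$ with $Ev=0$. For $0<\epsilon<1$, $EJ(u)$ is at least

$$\lambda|k|^{2m}+\Big\{\epsilon\lambda E\|D^mv\|^2+n^{-1}E\sum_i|u(t_i)|^2\Big\}+(1-\epsilon)\Big\{\lambda E\|D^mv\|^2+bN^{-1}E\sum_j|Au(s_j)|^2\Big\}.$$

In each pair of braces, replace $v$ by its conditional expectation given the sample that appears there. This preserves covariance and does not increase the expression. By (3.2), Proposition 2.1 and Corollary 2.3, the second pair of braces is at least $(1-o(1))\lambda N^{2r/d}\alpha_{\tau_N}(A(k))$. This is trivial if $A(k)=0$ or $b=0$.

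For the first pair, suppose $|k|=o(n^{1/d})$ and magnify by $n^{1/d}$. We obtain the ratio $\Sigma_n/\tau_n$ for the identity operator, with $\tau_n=(\epsilon\lambda n^{2m/d})^{-1}\to0$. By Proposition 2.1 it is at least $1-o(1)$. For $n=\infty$ this is immediate. If instead $|k|\ge cn^{1/d}$, then $\lambda|k|^{2m}\to\infty$. In either case the first two terms of the display add up to at least $(1-o(1))(1+\lambda|k|^{2m})$. Letting $\epsilon\to0$ proves the first assertion.

The last paragraph did not use $\kappa\to0$. So $\hat G(k)\le2/(1+\lambda|k|^{2m})$ for all $k$ when $n$ and $\lambda n^{2m/d}$ are large. For $|k|>\delta N^{1/d}$, Proposition 1.2(a) gives $\bar J(k)\le C_\delta(1+\lambda|k|^{2m})$. The second assertion follows. □

## 4. Risk of the undersmoothed estimator.

We now specialize to Example 0.2 and its $d$-dimensional versions.

**ASSUMPTION 4.1.** (a) $N=n$, $b\in(0,\infty)$ is fixed, and $A$ is elliptic, that is, $A(k)\ne0$ for all real $k\ne0$.

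(b) Given the design, the errors have mean zero and are uncorrelated. Each $\varepsilon_i$ has variance $\sigma^2>0$, and each $\varepsilon_j'$ has covariance $\sigma^2b^{-1}I$.

(c) $-d/2<q<p-d/2$, $\ \|D^m\xi\|=O(1)$ and $n\lambda\to0$.

The upper bound on $q$ is the condition under which the continuous problem has an $n^{-1}$ rate. Let

$$\mathcal R_n=E\sum_k(1+|k|^2)^q\,|\langle\xi_{n\lambda}-\xi,e_k\rangle|^2$$

be the $H^q$ risk, averaged over both errors and design.

**THEOREM 4.2.** *Under Assumptions 0.1 and 4.1, if $\lambda n^{2m/d}\to\infty$, then with $\tau=b/(\lambda n^{2r/d})$,*

$$\mathcal R_n=(1+o(1))\,\frac{\sigma^2}{n}\sum_k(1+|k|^2)^q\,\frac{1+b\,\alpha_\tau'(A(k))}{\big(1+b\,\tau^{-1}\alpha_\tau(A(k))\big)^2}.\tag{4.1}$$

PROOF. The normal equations for (0.2) give

$$\langle\xi_{n\lambda}-\xi,e_k\rangle=-\lambda\langle D^m\xi,D^mGe_k\rangle+n^{-1}\sum_i\varepsilon_i\overline{Ge_k(t_i)}+bn^{-1}\sum_j\varepsilon_j'\cdot\overline{AGe_k(s_j)} .$$

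Since $\lambda\|D^mGe_k\|^2\le J(Ge_k)=\langle Ge_k,e_k\rangle$, the first term has mean square at most $\lambda\|D^m\xi\|^2\hat G(k)$. The rest is uncorrelated with it and has variance $\sigma^2n^{-1}v(k)$, where $v(k)=EU(Ge_k)\le\hat G(k)$.

We obtain $v(k)$ by differentiating the resolvent. Let $\hat G_s$ be the symbol for the form $\lambda\|D^mu\|^2+sU(u)$. The spectral theorem for $U$ relative to $J$ gives a measure $\mu_k$ on $[0,1]$ with

$$\hat G_s(k)=\int\frac{\mu_k(dx)}{1+(s-1)x},\qquad v(k)=\int x\,\mu_k(dx).$$

Thus $|\hat G_{1+h}(k)-\hat G(k)+hv(k)|\le2h^2\hat G(k)$ for $|h|\le1/2$. For fixed $s$ and $|k|=o(n^{1/d})$, Theorem 3.1 with $\lambda/s$ in place of $\lambda$ gives $\hat G_s(k)\sim F(s)$, where

$$1/F(s)=s+\lambda|k|^{2m}+b\tau^{-1}\alpha_{s\tau}(A(k)).$$

As $1/F$ is positive, increasing and concave, $F$ is convex and $F(s)\le2F(1)$ for $s\ge1/2$. So $F'(1)$ lies between the difference quotients at $1\pm h$. Letting $n\to\infty$ and then $h\to0$ yields

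$$v(k)=\frac{1+b\alpha'_\tau(A(k))}{\bar J(k)^2}+o\Big(\frac1{\bar J(k)}\Big),\tag{4.2}$$

uniformly over any range $|k|=o(n^{1/d})$.

Put $\beta=b\wedge\lambda n^{2r/d}$ and $B=\beta^{-(2q+d)/(2p)}$. By Corollary 2.3 and ellipticity, $b\tau^{-1}\alpha_\tau(A(k))\asymp\beta|k|^{2p}$. By Assumption 4.1(c),

$$\sum_k(1+|k|^2)^q(1+\beta|k|^{2p})^{-j}\asymp B,\qquad j=1,2,$$

and the terms with $|k|>T\beta^{-1/(2p)}$ contribute $O(T^{2q+d-2p}B)$. Since $0\le\alpha_\tau'\le\alpha_\tau/\tau$, the sum in (4.1) is of order $B$ and has the same tail bound. By the second part of Theorem 3.1, that tail bound also holds for $\sum(1+|k|^2)^qv(k)$. For the same reason the total squared bias is $O(\lambda B)=o(B/n)$.

Finally, $\beta n^{2p/d}\to\infty$, and $\lambda\beta^{-m/p}$ equals either $\lambda b^{-m/p}$ or $(\beta n^{2p/d})^{-r/p}$. On $|k|\le T\beta^{-1/(2p)}$ we therefore have $|k|=o(n^{1/d})$ and $\lambda|k|^{2m}\to0$. Sum (4.2) over this range and let $T\to\infty$. □

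The risk of the usual continuous problem at $\lambda=0$ is $\sigma^2c_0/n$, where

$$c_0=\sum_k(1+|k|^2)^q\big/\big(1+b|A(k)|^2\big).$$

**COROLLARY 4.3.** *Under Assumptions 0.1 and 4.1, the following hold as $n\to\infty$.*

(a) *$\mathcal R_n\sim\sigma^2c_0/n$ if and only if $\lambda n^{2r/d}\to\infty$.*

(b) *$\mathcal R_n=O(n^{-1})$ if and only if $\liminf\lambda n^{2r/d}>0$.*

(c) *If $\lambda n^{2r/d}\to0$ and $\lambda n^{2m/d}\to\infty$, then*

$$\mathcal R_n\sim\frac{\sigma^2}{n}\,(\lambda n^{2r/d})^{-(2q+d)/(2p)}\,\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{|k|^{2q}\,dk}{(1+\alpha_\infty(A(k)))^2}.$$

(d) *If $q=0$, which requires $d<2p$, then $\mathcal R_n\to0$ if and only if $\lambda n^{2m/d}\to\infty$.*

PROOF. For $k\ne0$ write $x=b|A(k)|^2$, $y=b\tau^{-1}\alpha_\tau(A(k))$ and $z=b\alpha_\tau'(A(k))$. Proposition 1.2 says that $y^2/x\le z\le y<x$. If $\tau\to0$, then $y,z\to x$, and the sum in (4.1) tends to $c_0$. If $\tau$ has a finite positive limit, the sum has a finite limit strictly larger than $c_0$, because

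$$(1+x)(1+z)-(1+y)^2\ge(x-y)^2/x>0 .$$

If $\tau\to\infty$, then $\tau\alpha'_\tau\le2(\alpha_\tau-\alpha_{\tau/2})\to0$. The sum is then a Riemann sum, which gives (c).

Smaller $\lambda$ are handled by monotonicity. If $\mu_k$ is the measure of the preceding proof for $\lambda=1$, then for general $\lambda$,

$$v(k)=\int x\,(\lambda(1-x)+x)^{-2}\mu_k(dx),$$

which is nonincreasing in $\lambda$. Suppose $\lambda n^{2m/d}$ is bounded along a subsequence. The risk is then at least the variance at $T_nn^{-2m/d}$, for any $T_n\to\infty$, however slowly. By (c), $n\mathcal R_n\to\infty$ along it. For $q=0$ we get $\mathcal R_n\ge cT_n^{-d/(2p)}$ for every sufficiently slow $T_n$, so $\mathcal R_n\not\to0$. All the assertions now follow by taking subsequences. □

For the cubic spline with slope data ($d=p=1$, $m=2$), Example 1.3 makes (c) explicit. The $L_2$ risk is

$$\mathcal R_n\sim\frac{\sigma^2}{4n^2\sqrt{2\lambda}},\qquad n^{-4}\ll\lambda\ll n^{-2}.$$

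This curve joins the $n^{-1}$ rate to the inconsistency noted at the end of [5].

## 5. Minimax risk with exact derivative data.

In this section the two samples are independent, the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design, and $\varepsilon_j'=0$. Let

$$\Xi=\Big\{\xi:\int\xi=0,\ \|D^m\xi\|\le1\Big\},\qquad\mathcal R(S)=\inf_{\hat\xi}\sup_{\xi\in\Xi}E\big[\|\hat\xi-\xi\|^2\mid S\big],$$

where $S=\{s_j\}$ and the infimum is over all estimators. For $k\neq0$ put

$$\omega(k)=|k|^{2m}+N^{2r/d}\alpha_\infty(A(k)),\qquad\mathcal N(\Lambda)=\#\{k\ne0:\omega(k)\le\Lambda\}.$$

With $x_k=(\omega(k)/\Lambda)^{1/2}$, define $\Lambda$ and $\mathcal R^*$ by

$$\frac{\sigma^2\Lambda}{n}\sum_{k\ne0}x_k(1-x_k)_+=1,\qquad\mathcal R^*=\frac{\sigma^2}{n}\sum_{k\ne0}(1-x_k)_+ .\tag{5.1}$$

These are Pinsker's equations [16] for the ellipsoid with weights $\omega(k)$. Note that $\mathcal R^*\ge1/\Lambda$.

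We first bound the low frequencies of a function that vanishes on $S$. That holes cost no logarithmic factor in an $L_1$ norm is an observation of Krieg and Sonnleitner [15]. We use it locally.

**LEMMA 5.1.** *Fix $\eta\in(0,1)$. With probability tending to 1, every $f\in H^r(\mathbb T)$ that vanishes on $S$ satisfies*

$$\sum_{|k|\le N^{(1-\eta)/d}}|\langle f,e_k\rangle|^2\le CN^{-2r/d}\|D^rf\|^2 .$$

PROOF. Work on $\mathbb T_L$, partitioned into congruent cubes $Q$ of side comparable to $L^{\eta/2}$. We can couple $S$ with a Poisson process of intensity $1/2$ that it contains with probability tending to 1. Define $\rho(x)$ from that process.

With probability tending to 1, $\rho(x)\le\bar\rho=\lceil\log^2N\rceil$ for all $x$. The field $(\rho(x)\wedge\bar\rho)^{2r+d+2}$ has bounded mean, is at most a power of $\log N$, and has range of dependence $\bar\rho$. Apply Hoeffding's inequality to a bounded number of families of independent blocks, and then a union bound. This shows that, with probability tending to 1, $\int_Q\rho^{2r+d+2}\le C|Q|$ for every $Q$.

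On these events, (2.1) and Cauchy–Schwarz give

$$\int_Q|f|\le C\sum_jj^{r+d/2}\,|Q\cap\{\rho=j\}|^{1/2}\,\|D^rf\|_{L_2(3Q)}\le C|Q|^{1/2}\|D^rf\|_{L_2(3Q)} .$$

So the step function $\bar f$ of cube averages has $\|\bar f\|\le C\|D^rf\|$. Also (2.1) gives $\|f\|\le C\bar\rho^{\,r+d/2}\|D^rf\|$. If $\varphi$ has frequencies at most $L^{-\eta}$, Poincaré's inequality yields

$$|\langle f-\bar f,\varphi\rangle|=|\langle f,\varphi-\bar\varphi\rangle|\le CL^{-\eta/2}\|f\|\,\|\varphi\| ,$$

where $\bar\varphi$ again denotes cube averages. Hence $|\langle f,\varphi\rangle|\le C\|D^rf\|\|\varphi\|$. Rescaling gives the claim. □

**THEOREM 5.2.** *In the model of this section, let $n,N\to\infty$. Suppose that, for some $\eta>0$ and every fixed $T$,*

$$\Lambda\le\min(n,N^{2m/d})^{1-\eta},\qquad\mathcal N(T\Lambda)=O(n/\Lambda).\tag{5.2}$$

*Then $\mathcal R(S)/\mathcal R^*\to1$ in probability.*

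PROOF. Let $\mathcal Z=\{u\in H^m:\int u=0,\ Au=0\text{ on }S\}$. It is dense in the mean zero part of $L_2$. So that space has a real orthonormal basis $\{\varphi_\nu\}\subset\mathcal Z$ which diagonalizes $\|D^mu\|^2$ on $\mathcal Z$, with eigenvalues $\gamma_\nu\ge1$.

*Step 1: the spectrum.* We show that for continuous $f\ge0$ on $[0,\infty)$ vanishing on $[1,\infty)$,

$$\sum_\nu f(\gamma_\nu/\Lambda)=\sum_{k\ne0}f(\omega(k)/\Lambda)+o_P(n/\Lambda).\tag{5.3}$$

Put $p_{k\nu}=|\langle\varphi_\nu,e_k\rangle|^2$ for $k\ne0$. These numbers sum to 1 over either index. Apply Theorem 3.1 with $n=b=\infty$ and $\lambda=s/\Lambda$. For each $s>0$, uniformly over $\omega(k)\le T\Lambda$,

$$E\sum_\nu\frac{p_{k\nu}}{1+s\gamma_\nu/\Lambda}=\frac{1+o(1)}{1+s\omega(k)/\Lambda}.$$

The left side is the Stieltjes transform of a probability measure, and the right side is asymptotically that of a point mass. The continuity theorem, applied along subsequences on which $\omega(k)/\Lambda$ converges, gives

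$$E\sum_\nu p_{k\nu}\,|f(\gamma_\nu/\Lambda)-f(\omega(k)/\Lambda)|\to0$$

uniformly over these $k$. By (5.2) there are $O(n/\Lambda)$ of them.

If $\omega(k)>T\Lambda$, there are two possibilities. Either $|k|^{2m}>T\Lambda/2$, or else $|k|^{2m}\le T\Lambda/2$ and $N^{2r/d}|A(k)|^2\ge cT\Lambda$. Use $\|D^m\varphi_\nu\|^2=\gamma_\nu$ for the first set, and Lemma 5.1, with $\eta/2$ and the function $A\varphi_\nu$, for the second. With probability tending to 1,

$$\sum_{\omega(k)>T\Lambda}p_{k\nu}\le C/T\quad\text{whenever }\gamma_\nu\le\Lambda .$$

Thus (5.3) holds with a factor $1+O(1/T)$ on its left side. Its right side is $O_P(n/\Lambda)$, so we may let $T\to\infty$.

Put $z_\nu=(\gamma_\nu/\Lambda)^{1/2}$ and $l_\nu=(1-z_\nu)_+$. By (5.1), (5.3) and $\mathcal R^*\ge1/\Lambda$, we have in probability

$$\frac{\sigma^2\Lambda}n\sum z_\nu l_\nu\to1,\qquad\frac{\sigma^2}n\sum l_\nu\sim\mathcal R^*,\qquad\frac1\Lambda+\frac{\sigma^2}n\sum l_\nu^2\sim\mathcal R^*.\tag{5.4}$$

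The last relation uses $l_\nu^2+z_\nu l_\nu=l_\nu$. What remains is Pinsker's argument, carried out given $S$.

*Step 2: upper bound.* Let $\xi_S$ minimize $\|D^mu\|$ among mean zero functions that match the derivative data. Then $\zeta=\xi-\xi_S$ lies in $\mathcal Z\cap\Xi$, and $Y_i-\xi_S(t_i)$ is a noisy value of $\zeta$.

From $\lfloor n^{1/2}\rfloor$ of these values form an empirical Fourier sum $\tilde\zeta$ whose length grows slowly. As $m>d/2$, $E\|\tilde\zeta-\zeta\|_\infty^2\to0$ uniformly over $\Xi$. Let $\tilde\zeta_\nu$ be $\langle\tilde\zeta,\varphi_\nu\rangle$ plus the average of $(Y_i-\xi_S(t_i)-\tilde\zeta(t_i))\varphi_\nu(t_i)$ over the other observations. It is unbiased for $\zeta_\nu=\langle\zeta,\varphi_\nu\rangle$, with variance at most $(\sigma^2+o(1))/n$.

Since $\sum\gamma_\nu\zeta_\nu^2\le1$, the estimator $\xi_S+\sum l_\nu\tilde\zeta_\nu\varphi_\nu$ has squared bias at most $1/\Lambda$. By (5.4) its risk is at most $(1+o_P(1))\mathcal R^*$.

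*Step 3: lower bound.* Fix $\epsilon\in(0,1)$. Let $X_\nu$ be i.i.d., with a smooth compactly supported density, second moment 1 and Fisher information at most $1+\epsilon$. Use the prior

$$\xi=\sum_{l_\nu>0}v_\nu^{1/2}X_\nu\varphi_\nu,\qquad v_\nu=(1-\epsilon)\frac{\sigma^2}{n}\frac{l_\nu}{z_\nu}.$$

The derivative data then vanish, and the Fisher information of the values for each coefficient is $n/\sigma^2$. The van Trees inequality [11] bounds the Bayes risk of a coefficient from below by the reciprocal of the sum of the data and prior informations. So the Bayes risk is at least

$$\sum_{l_\nu>0}\Big(\frac n{\sigma^2}+\frac{1+\epsilon}{v_\nu}\Big)^{-1}\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{\sigma^2}{n}\sum l_\nu .$$

By (5.4), $\sum\gamma_\nu v_\nu\to1-\epsilon$, while $\max\gamma_\nu v_\nu\le\sigma^2\Lambda/n\le\sigma^2n^{-\eta}$. Hoeffding's inequality shows that the prior mass outside $\Xi$ is at most $e^{-cn^\eta}$.

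Estimators may be projected onto the convex set $\Xi$, and both $\Xi$ and the support of the prior are bounded in $L_2$. The Bayes risk is therefore at most $\mathcal R(S)+Ce^{-cn^\eta}$. The last term is $o(\mathcal R^*)$, since $\mathcal R^*\ge1/n$. Apply (5.4) and let $\epsilon\to0$. □

**COROLLARY 5.3.** *In the same model, let $A$ be elliptic, and suppose $n^{d/(2m+d)+\eta}\le N\le n^{d/(2r)-\eta}$ for some $\eta>0$. Put $c_A=(2\pi)^{-d}\operatorname{vol}\{k\in\mathbb R^d:\alpha_\infty(A(k))\le1\}$. Then, in probability,*

$$\mathcal R(S)\sim\Big(\frac{p\,c_A\,\sigma^2}{(p+d)\,n}\Big)^{2p/(2p+d)}\Big(\frac{2p+d}{d\,N^{2r/d}}\Big)^{d/(2p+d)} .$$

PROOF. For $1\ll R\ll N^{1/d}$ we have $\mathcal N(N^{2r/d}R^{2p})\sim c_AR^d$, since the term $|k|^{2m}$ is negligible there. With $\Lambda=N^{2r/d}R^{2p}$, the equations (5.1) become

$$\frac{\sigma^2}{n}\,\frac{dp\,c_A}{(p+d)(2p+d)}\,N^{2r/d}R^{2p+d}\sim1,\qquad\mathcal R^*\sim\frac{\sigma^2}n\,\frac{p\,c_A}{p+d}\,R^d .$$

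The left side of the first equation of (5.1) increases with $\Lambda$, so this locates its solution. The bounds on $N$ give $n^c\le R\le N^{1/d-c}$ for some $c>0$, and $n/\Lambda\asymp R^d$. Hence (5.2) holds. Eliminating $R$ gives the result. □

For $d=p=1$, $m=2$ and $n^{1/5+\eta}\le N\le n^{1/2-\eta}$, Example 1.3 gives

$$\mathcal R(S)\sim\Big(\frac{3\sigma^4}{8\pi^2n^2N^2}\Big)^{1/3}.$$

In the range of Corollary 5.3, $N$ exact derivative measurements thus turn a Sobolev ball of order $m$ into one of order $p$, with radius of order $N^{-r/d}$ and shape given by $\alpha_\infty$.

The proofs use the translation invariance of the uniform design on the torus, and the compactness step gives no rate of convergence. Boundaries and nonuniform designs are not treated. Nor are losses with $q\ge p-d/2$ in Section 4, where frequencies of order $N^{1/d}$ can contribute to the leading term.
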